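\documentclass[12pt]{amsart}

\usepackage{amssymb,amsthm,amsmath}
\usepackage[utf8]{inputenc}
\usepackage{enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}

\newtheorem*{thm*}{Theorem}

\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title[Tensor products of random unitary matrices]{A short proof of the local limit theorem for the tensor product of two random unitary matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
We give a short proof of Tkocz's theorem on the rescaled eigenphases of the tensor product of independent Haar unitary matrices of sizes $m$ and $n$. They converge to a superposition of $m$ sine processes as $n \to \infty$, and to the Poisson process as $m,n\to\infty$. Both limits follow from one estimate, which is uniform in $m$. The original statement needs a correction: for $m \geq 2$ and $4 \leq k \leq n$ the $k$-th correlation measure has a singular part. We prove locally uniform convergence for the density of the absolutely continuous part, and show that the singular part has mass $O(1/n)$ on compact sets.
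\end{abstract}

\maketitle

\section{Introduction}

A quantum system made of two chaotic parts which do not interact is commonly modelled by $A \otimes A'$, where $A$ and $A'$ are independent Haar distributed elements of $U(m)$ and $U(n)$. The eigenvalues of each factor repel one another, and one asks how much of this repulsion survives in the product. Tkocz, Smaczy\'nski, Ku\'s, Zeitouni and \.Zyczkowski \cite[Theorem 1]{TSKZZ} found Poisson local statistics for $m = n \to \infty$. Tkocz \cite{T} extended this to arbitrary $m,n \to \infty$ and identified the limit for fixed $m$. The aim of this note is to give a simpler proof of his theorem.

In the remainder of this section we fix the notation, state the theorem and compare our argument with the earlier ones. Section 2 contains the proof, and Section 3 extends it to any fixed number of factors.

\subsection{Background and notation}

The \emph{$k$-th correlation measure} of a point process $\Phi$ on $\R$ assigns to a Borel set in $\R^k$ the expected number of ordered $k$-tuples of distinct points of $\Phi$ lying in it. We write its Lebesgue decomposition as
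\[ \rho_\Phi^{(k)}(z)\,\dd z + \sigma_\Phi^{(k)}, \]
with $\sigma_\Phi^{(k)}$ singular. When $\sigma_\Phi^{(k)} = 0$, the density $\rho_\Phi^{(k)}$ is the usual \emph{$k$-th correlation function} (see \cite{HKPV}). Pointwise statements about densities refer to suitable versions of them.

The \emph{Poisson process} $\Pi$ and the \emph{sine process} $\Sigma$ have correlation functions
\[ \rho_\Pi^{(k)} \equiv 1, \qquad \rho_\Sigma^{(k)}(z) = \det\big[q(z_s - z_t)\big]_{s,t=1}^k, \qquad q(u) = \frac{\sin \pi u}{\pi u}. \]
Let $\Xi_n \subset [0,2\pi)$ be the set of eigenphases of a Haar distributed element of $U(n)$. We regard $\frac{1}{2\pi}\Xi_n$ as a process on the group $\T = \R/\Z$, identified with $[0,1)$. The only input we need from random matrix theory is Dyson's classical formula for its correlation functions (see \cite[Section 11.1]{M}), which we write as
\begin{equation}\label{eq:dyson}
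\rho^{(k)}_{\Xi_n/2\pi}(y) = n^k \det\big[D_n(y_s - y_t)\big]_{s,t=1}^k, \qquad D_n(u) = \frac1n\sum_{l=0}^{n-1} e^{2\pi\ii l u}.
\end{equation}
Constants $C_k$ depend only on $k$ and may change from line to line.

\subsection{Results}

Let $\Xi_m$ and $\Xi_n'$ be the eigenphases of $A$ and $A'$. The eigenphases of $A \otimes A'$ form the process $\Xi_m \otimes \Xi_n'$ of all sums $\xi + \xi' \bmod 2\pi$ with $\xi \in \Xi_m$, $\xi' \in \Xi_n'$. We rescale it to unit density by setting
\[ \Theta_{m,n} = \frac{mn}{2\pi}(\Xi_m \otimes \Xi_n' - \pi). \]

\begin{thm*}
Let $A \in U(m)$ and $A' \in U(n)$ be independent and Haar distributed, and let $\Sigma_1, \ldots, \Sigma_m$ be independent sine processes. For every $k \geq 1$, uniformly on compact subsets of $\R^k$,
\begin{enumerate}[(a)]
\item $\rho^{(k)}_{\Theta_{m,n}} \longrightarrow \rho^{(k)}_{m\Sigma_1 \cup \ldots \cup m\Sigma_m}$ as $n \to \infty$ with $m$ fixed,
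\item $\rho^{(k)}_{\Theta_{m,n}} \longrightarrow \rho^{(k)}_{\Pi}$ as $m,n \to \infty$.
\end{enumerate}
Moreover, for all $m \geq 1$ and $n \geq k$,
\begin{enumerate}[(a)]
\setcounter{enumi}{2}
\item $\sigma^{(k)}_{\Theta_{m,n}}([-L,L]^k) \leq C_k L^k/n$ for every $L \geq 1$, and $\sigma^{(k)}_{\Theta_{m,n}} = 0$ if and only if $k \leq 3$ or $m = 1$.
\end{enumerate}
\end{thm*}

\begin{remark}[A correction to the statement]\label{rem:correction}
In place of (c), the theorem in \cite{T} asserts that the $k$-th correlation function exists, that is $\sigma^{(k)}_{\Theta_{m,n}} = 0$, for all $k \leq n$. This is false when $m \geq 2$ and $k \geq 4$. Indeed, the identity
\[ (\xi_1 + \xi_1') + (\xi_2 + \xi_2') = (\xi_1 + \xi_2') + (\xi_2 + \xi_1') \]
always places some $k$-tuple of points of $\Theta_{m,n}$ in the null set $\{z : z_1 + z_2 - z_3 - z_4 \in mn\Z\}$. Part (c) gives existence in every case in which it holds, and there (a) and (b) are exactly the statements of \cite{T}. In the other cases they hold for the density, and the singular part disappears in the limit.
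\end{remark}

\begin{remark}[Weak convergence]
By the theorem, the correlation measures converge in total variation on compact sets. Hence all moments of $\sum_{\theta \in \Theta_{m,n}} f(\theta)$ converge when $f$ is continuous and compactly supported. The limiting processes have correlation functions bounded by $1$ (see \eqref{eq:super}), so the limiting sums have exponential moments and their laws are determined by their moments. Thus all these sums converge in distribution, which is equivalent to convergence in distribution of the point processes \cite[Theorem 16.16]{K}.
\end{remark}

\begin{remark}[Relation to earlier proofs]
The only earlier proof we know is that of \cite{T}, which develops the one in \cite[Section 3]{TSKZZ}. It expands the correlation function over set partitions and over $2^k$ regions recording the reduction modulo $2\pi$, and then treats (a) and (b) by two separate dominated convergence arguments. We need none of these steps. We stay on the torus and condition on $A$, so that the spectrum consists of $m$ rotated copies of $\Xi_n'$. Parseval's identity then shows that different copies decouple, with an error which does not depend on $m$. As a result (b) is immediate from the estimate that proves (a), and uniformity and a rate of convergence require no extra work.

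The picture of rotated copies appears as a heuristic in \cite[Remark 2]{T}. The division into good and bad tuples is also taken from \cite{T}, and both earlier papers expand determinants over permutations. Bounding probabilities through the rank of a family of linear forms is a device used in \cite[Section 4]{TSKZZ} for products of many $2 \times 2$ matrices.
\end{remark}

\section{Proofs}

List the points of $\frac{1}{2\pi}\Xi_m$ and $\frac{1}{2\pi}\Xi_n'$, in independent uniformly random orders, as $\alpha_1, \ldots, \alpha_m \in \T$ and $\beta_1, \ldots, \beta_n \in \T$. We use three elementary facts.

\begin{enumerate}[(i)]
\item \emph{Any $p$ of the $\beta$'s have a joint density bounded by $p!$, and so do any $p$ of the $\alpha$'s.} Indeed, the determinant in \eqref{eq:dyson} is a Gram determinant of unit vectors, so it is at most $1$. The density is therefore at most $\prod_{l=0}^{p-1} \frac{n}{n-l} \leq \prod_{l=0}^{p-1}(1+l)$.

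\smallskip
\item \emph{If $Y \in \T^d$ has a density bounded by $K$, and $\ell_1, \ldots, \ell_r$ are linearly independent linear forms with integer coefficients, then $(\ell_1(Y), \ldots, \ell_r(Y)) \in \T^r$ has a density bounded by $K$.} This is because the forms define a surjective homomorphism $\T^d \to \T^r$, which carries Haar measure to Haar measure.

\smallskip
\item \emph{The superposition of sine processes has correlation functions}
\begin{equation}\label{eq:super}
\rho^{(k)}_{m\Sigma_1 \cup \ldots \cup m\Sigma_m}(z) = \frac{1}{m^k}\sum_{i} \det\Big[\1_{\{i_s = i_t\}}\, q\Big(\frac{z_s - z_t}{m}\Big)\Big]_{s,t=1}^k,
\end{equation}
\emph{where $i$ runs over $\{1,\ldots,m\}^k$.} Here $i_s$ records which process contains $z_s$. By independence each $i$ contributes a product of correlation functions of $m\Sigma$, and we have written this product as one block determinant.
\end{enumerate}

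\subsection{Proof of Theorem (a)}

Let $L \geq 1$, $n \geq k$ and $n > 2L$. We show that for every $m$,
\begin{equation}\label{eq:main}
\sup_{z \in [-L,L]^k}\Big|\rho^{(k)}_{\Theta_{m,n}}(z) - \rho^{(k)}_{m\Sigma_1 \cup \ldots \cup m\Sigma_m}(z)\Big| \leq \frac{C_k L}{n}.
\end{equation}

The points of $\Theta_{m,n}$ are indexed by the cells of an array with $m$ rows and $n$ columns. The $k$-th correlation measure is the sum, over all $k$-tuples $c = ((i_s,j_s))_{s=1}^k$ of distinct cells, of the laws of the vectors
\[ \theta_c = \Big( mn\big((\alpha_{i_s} + \beta_{j_s} \bmod 1) - \tfrac12\big) \Big)_{s=1}^k. \]
We say that $c$ is \emph{good} if its columns $j_1, \ldots, j_k$ are distinct, and \emph{bad} otherwise.

\medskip
\noindent\emph{Good tuples.} Given the $\alpha$'s and $i = (i_1, \ldots, i_k)$, adding $(\alpha_{i_s})_{s=1}^k$ is a translation of $\T^k$. So by \eqref{eq:dyson} the good tuples together contribute, on $[-L,L]^k$, the density
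\begin{equation}\label{eq:good}
\frac{1}{m^k}\sum_{i} \E\det\Big[D_n\Big(\frac{z_s - z_t}{mn} + \alpha_{i_t} - \alpha_{i_s}\Big)\Big]_{s,t=1}^k.
\end{equation}
We compare this with \eqref{eq:super} for each $i$ separately. All entries of both matrices have modulus at most $1$.

If $i_s \neq i_t$, then $\alpha_{i_t} - \alpha_{i_s}$ has a density bounded by $2$, by (i) and (ii). The $(s,t)$ entry in \eqref{eq:good} thus has mean square at most
\[ 2\int_\T |D_n(u)|^2\,\dd u = \frac2n. \]
A term in the permutation expansion of the determinant which contains one such entry contains at least two, because a rearrangement of $i$ cannot differ from $i$ in exactly one place. By the Cauchy--Schwarz inequality, replacing all these entries by $0$ changes the expectation by at most $2\,k!/n$.

If $i_s = i_t$, the entry is $D_n(u/n)$ with $u = (z_s - z_t)/m$. This is a Riemann sum for
\[ \int_0^1 e^{2\pi\ii uv}\,\dd v = e^{\pi\ii u}q(u), \]
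with error at most $\pi|u|/n \leq 2\pi L/n$. The factors $e^{\pi\ii (z_s - z_t)/m}$ cancel in the determinant. Hence \eqref{eq:good} differs from \eqref{eq:super} by at most $C_kL/n$.

\medskip
\noindent\emph{Bad tuples.} Suppose that $c$ meets $a$ rows and $b < k$ columns. Let $r = r(c)$ be the rank of the $k$ linear forms $x_{i_s} + y_{j_s}$ in the variables $x_1, \ldots, x_m, y_1, \ldots, y_n$. Taking one cell of $c$ from each of its rows gives independent forms, so $r \geq a$. Likewise, one cell from each column gives $b$ independent forms, and every nonzero combination of these involves some $y_j$. But two cells of $c$ share a column, and the difference of their forms is nonzero and involves no $y_j$. So $r \geq b+1$. There are at most $k^{2k}m^an^b$ tuples with given $a$ and $b$, whence
\begin{equation}\label{eq:bad}
\sum_{c \text{ bad}} (mn)^{-r(c)} \leq \sum_{a,b=1}^{k} \frac{k^{2k}m^an^b}{m^an^{b+1}} = \frac{k^{2k+2}}{n}.
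\end{equation}
By (i), (ii) and rescaling,
\begin{equation}\label{eq:coords}
\text{some $r$ coordinates of $\theta_c$ have a joint density at most } \frac{(k!)^2}{(mn)^{r}}.
\end{equation}
By \eqref{eq:bad} and \eqref{eq:coords}, the bad tuples with $r = k$ add at most $C_k/n$ to $\rho^{(k)}_{\Theta_{m,n}}$. If $r < k$, the forms satisfy a nontrivial integer relation, which confines $\theta_c$ to finitely many hyperplanes. Its law is then singular and adds nothing to $\rho^{(k)}_{\Theta_{m,n}}$. This proves \eqref{eq:main}, and with it (a). \qed

\subsection{Proof of Theorem (b)}

The matrix in \eqref{eq:super} is the identity when $i_1, \ldots, i_k$ are distinct. The remaining $i$ make up a fraction at most $\binom k2/m$ of all, and their determinants are bounded by $k!$. So \eqref{eq:super} is within $C_k/m$ of $1$, and \eqref{eq:main} gives
\[ \sup_{z \in [-L,L]^k}\big|\rho^{(k)}_{\Theta_{m,n}}(z) - 1\big| \leq C_k\Big(\frac1m + \frac Ln\Big), \]
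which tends to $0$ as $m,n \to \infty$. \qed

\subsection{Proof of Theorem (c)}

Good tuples have rank $k$, and the treatment of bad tuples did not use the assumption $n > 2L$. So $\sigma^{(k)}_{\Theta_{m,n}}$ is the sum of the laws of $\theta_c$ over the bad tuples with $r(c) < k$. By \eqref{eq:coords} each of them gives $[-L,L]^k$ mass at most $(k!)^2(2L)^k(mn)^{-r(c)}$, and \eqref{eq:bad} yields the stated bound.

If $r(c) < k$, consider the cells which occur in a nontrivial relation between the forms. None of them can be alone in its row or in its column, so $m \geq 2$ and $k \geq 4$. The converse was shown in Remark \ref{rem:correction}. \qed

\section{Concluding remarks}

The same proof handles any fixed number of factors. Replace $A$ by $A_1 \otimes \cdots \otimes A_M$, where $A_h \in U(m_h)$ and $A'$ are independent and Haar distributed, and put $m = m_1\cdots m_M$. A row is now a multi-index, and the corresponding $\alpha$ is a sum of $M$ phases, one from each factor.

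For good tuples we used only that the difference of the $\alpha$'s of two distinct rows has a density bounded by $2$. This remains true, as one sees by conditioning on all factors except one in which the two rows differ. For a bad tuple, each form is now a sum of $M+1$ variables, and the phases involved have a joint density bounded by $(k!)^{M+1}$. If the tuple uses $a_h$ eigenphases of $A_h$ and $b$ of $A'$, then as before $r \geq a_h$ for every $h$, and $r \geq b+1$. There are at most $k^{(M+1)k}n^b\prod_h m_h^{a_h}$ such tuples, so the sum in \eqref{eq:bad} is again $O(1/n)$.

Consequently \eqref{eq:main}, parts (a) and (b), and the bound in (c) hold for these products, with constants depending on $k$ and $M$. In particular, if $m_1, \ldots, m_M$ are fixed and $n \to \infty$, the limit is $m\Sigma_1 \cup \ldots \cup m\Sigma_m$. This case was left aside in \cite[Section 3]{T}. Since the constants grow with $M$, the argument does not cover a growing number of factors of bounded size. For factors of size $2$ that regime is the subject of \cite[Theorem 2]{TSKZZ}.

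\end{document}
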